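\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\expt}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{A sharp threshold for the stalling of AdamL\\ with sampled losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdamL optimizer of Xia and Massei divides the squared gradient in Adam's second moment estimate by the $\varphi$th power of the loss. Its convergence theory is stated for the exact objective value, whereas a stochastic iteration only computes the loss of the current sample. We show that with sampled losses and $\varphi>2$, a range containing the recommended exponents, AdamL can converge to a non-stationary point. Take any linear least squares problem without zero feature entries, and any starting point with non-zero residuals, one of which has the opposite sign at the optimum. If $\beta_2$ is close enough to one, then no residual ever changes sign, with probability tending to one as the learning rate tends to zero. Locally, we find the exact threshold. Under a non-degeneracy condition, a sample drawn independently with probability $q$ can hold the iterates forever in a small one-sided neighborhood of a zero of its loss if and only if $\varphi>2$ and $\beta_2>(1-q)^2$. This holds in every dimension, for every momentum parameter and every learning rate. We deduce failures on interpolating problems and, for every batch size, a worst-case error floor that diverges as $\beta_2\to1$.
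\end{abstract}

\section{Introduction}\label{sec:intro}
An optimizer that knows the value of the loss can shorten its steps when little remains to be gained. AdamL \citep{xia2023} builds this idea into Adam \citep{kingma2015} by dividing each squared gradient by $(\ell^{(k)})^\varphi$ before averaging, where $\ell^{(k)}$ is a scaled loss. Under the Polyak-{\L}ojasiewicz (PL) inequality and without momentum, \citet[Sec.~3.3]{xia2023} state bounds of the form
\begin{equation}\label{eq:source}
\expt[f(\bx^{(k)})-f^*]\le \varrho^{\,k-k_0}\,\expt[f(\bx^{(k_0)})-f^*]+K_1\sigma+K_2\sigma^2,
\end{equation}
where $\varrho<1$ and $\sigma^2$ bounds the variance of the stochastic gradient. For losses below one, the constants involve the smallest value of $\ell^{(k)}$ along the run.

In that analysis $\ell^{(k)}$ is a function of the exact gap $f(\bx^{(k)})-f^*$, so a small $\ell^{(k)}$ signals success. However, evaluating $f$ costs a pass over the data, and what a stochastic iteration provides is the loss of the current sample. Sampled values already enter Algorithm~2 of \citet{xia2023} and their experiments with adversarial networks. We ask how far guarantees such as \eqref{eq:source} can be extended to sampled losses.

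\textbf{Prior Work.} \citet{reddi2018} constructed convex problems on which Adam misses the optimum; see also \citet{heilman2026}. On simple quadratic problems, Adam's iterates have no limit when the learning rate does not vanish \citep{dereich2024}, and asymmetric noise shifts their limit when it does \citep{dereich2025}. The standard remedy is a longer memory. For a fixed finite sum, a decreasing learning rate and $\beta_2$ close enough to one, RMSProp and Adam reach a neighborhood of the critical points, which shrinks to zero under the strong growth condition \citep{shi2021,zhang2022,zhang2026}. The effect of a long memory on Adam's speed is studied by \citet{kim2026}.

Sampled losses also drive the stochastic Polyak stepsize \citep{loizou2021}. There, the correlation between stepsize and gradient causes a bias when interpolation fails \citep{orvieto2022,vaswani2022}. The failure described here is of another kind: it occurs under interpolation too, and increasing $\beta_2$ brings it about. It is closer in spirit to the sticking of Weiszfeld's algorithm at a data point \citep{kuhn1973}, which is also due to inverse-residual weights, although ours occurs from open sets of starting points. We know of no published analysis of AdamL besides \citet{xia2023}.

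\textbf{Contribution of the paper.} All our results concern sampled losses and allow any momentum parameter.
\begin{itemize}
\item For $\varphi>2$, AdamL stalls on \emph{every} least squares problem without zero feature entries, from \emph{every} starting point with non-zero residuals of which one must change sign. This holds with high probability once $\beta_2$ is large and the learning rate is small (Proposition~\ref{prop:ls}).
\item For general smooth models, a non-degenerate zero of the scaled loss of one sample is a barrier exactly when $\varphi>2$ and $\beta_2>(1-q)^2$, where $q$ is the probability of that sample (Proposition~\ref{prop:threshold}). For the recommended $\varphi=4$ and $\beta_2=0.999$, and $N$ equally likely samples or fixed mini-batches, the condition reads $N\le1999$.
\item For $\varphi>2$, the error on a quadratic with curvature $\mu$ and additive noise can remain arbitrarily close to $\frac{\sqrt{\beta_2}}{1-\sqrt{\beta_2}}\,\frac{\sigma^2}{2\mu}$, or above it, and there is an analogue for every batch size (Proposition~\ref{prop:floor}). With infinitely many samples, no bound \eqref{eq:source} holds with coefficients that depend only on the problem constants and hyperparameters and stay bounded for small learning rates (Proposition~\ref{prop:infinite}).
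\end{itemize}
These results limit the possible extensions of the statements in \citet{xia2023}. They do not contradict them, since those statements use the exact loss.

\textbf{Outline.} Section~\ref{sec:alg} fixes the algorithm and explains the mechanism. Section~\ref{sec:analysis} proves the two main results, and Section~\ref{sec:examples} turns to examples and lower bounds. Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notation.} Vectors are bold and carry the iteration index as a superscript, whereas scalar sequences carry it as a subscript. Products, quotients, powers, signs and inequalities of vectors are taken entry by entry, and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, the positive constants $c$ and $C$, and those in $\bigO(\cdot)$, may depend on the problem and on all hyperparameters except the learning rate $\eta$.

\section{AdamL with sampled losses}\label{sec:alg}
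Except in Section~\ref{sec:infinite}, we minimize
\[
f(\bx)=\sum_{i=1}^N q_i\,F_i(\bx),\qquad \bx\in\mathbb R^n,\quad N\ge2,\quad q_i>0,\quad \sum_{i=1}^N q_i=1,
\]
with continuously differentiable $F_i$. A \emph{sample} $i$ may be a data point or a whole mini-batch. The draws $\xi_0,\xi_1,\dots$ are independent, with $\prob(\xi_k=i)=q_i$.

\subsection{Algorithm}
The scaling functions proposed by \citet[Sec.~2.4]{xia2023} subtract an estimate $f_{\min}$ of the optimal value and divide by a constant. The division can be absorbed into $\gamma$ and $\varepsilon$ below, so we put $\ell_i=F_i-f_{\min}$ and
\begin{equation}\label{eq:J}
\bJ_i(\bx)=(1-\beta_2)\,\frac{(\nabla F_i(\bx))^2}{\gamma\,\ell_i(\bx)^\varphi}+\varepsilon\,\ell_i(\bx).
\end{equation}
Let $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\eta,\gamma,\varepsilon,\varphi>0$. With $\bmo^{(0)}=\bw^{(0)}=\mathbf 0$ and $\bg^{(k)}=\nabla F_{\xi_k}(\bx^{(k)})$, the method is
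\begin{equation}\label{eq:adaml}
\begin{aligned}
\bmo^{(k+1)}&=\beta_1\bmo^{(k)}+(1-\beta_1)\,\bg^{(k)}, &\qquad
\bw^{(k+1)}&=\beta_2\bw^{(k)}+\bJ_{\xi_k}(\bx^{(k)}),\\
\bx^{(k+1)}&=\bx^{(k)}-\eta\,c_k\,\frac{\bmo^{(k+1)}}{\sqrt{\bw^{(k+1)}}}, &
c_k&=\frac{\sqrt{1-\beta_2^{k+1}}}{1-\beta_1^{k+1}}.
\end{aligned}
\end{equation}
We only apply \eqref{eq:adaml} at points where all $\ell_i$ are positive. The bias correction satisfies $c_k\ge c$ and $|c_k-1|\le C\beta^k$, where $\beta=\max\{\beta_1,\beta_2\}$.

Suppose that the iterates converge and that $\bw^{(k)}$ stays bounded. Then $\bmo^{(k)}\to\mathbf 0$, and hence $\bg^{(k)}\to\mathbf0$. Every sample is almost surely drawn infinitely often, so the limit is stationary. The same reasoning shows that, with a constant learning rate, Adam, EAdam, AdaBelief and AdamL with $\ell^{(k)}=f(\bx^{(k)})-f^*$ almost surely have no non-stationary limit. Such a limit requires an unbounded second moment estimate.

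\subsection{The role of the exponent and of the memory}\label{sec:role}
For a sample of probability $q$, define
\[
\lambda=\beta_2^{-1/2},\qquad \theta=\frac{\log(1-q)}{\log\sqrt{\beta_2}}.
\]
Then $1-q=\lambda^{-\theta}$, and $\theta>1$ is equivalent to $\beta_2>(1-q)^2$. The waiting time $H$ for a sample of probability at least $q$ is geometric, and therefore
\begin{equation}\label{eq:tail}
\prob(\lambda^H\ge y)\le(\lambda/y)^\theta\qquad\text{for all } y>0.
\end{equation}

The following heuristic guides the proofs. A sample with loss $\frac12\rho^2$ contributes about $|\rho|^{2-2\varphi}$ to $\bw^{(k)}$. Its draw thus reduces the stepsize for \emph{all} samples to about $\eta|\rho|^{\varphi-1}$. For $\varphi>2$ this is much less than the distance to the surface $\{\rho=0\}$. Until the next draw of that sample, the stepsize recovers by a factor $\lambda$ per iteration. The iterate can therefore jump over the surface only during a long wait, and the outcome depends on whether $\lambda^H$ has a finite mean, that is, on whether $\theta>1$.

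\section{Stalling analysis}\label{sec:analysis}
We use the following form of L\'evy's conditional Borel--Cantelli lemma \citep[Cor.~2.3]{hall1980}. If $(\mathcal G_j)$ is a filtration and $Z_j\in[0,1]$ is $\mathcal G_{j+1}$-measurable, then almost surely
\begin{equation}\label{eq:bc}
\sum_j Z_j<\infty\quad\Longleftrightarrow\quad\sum_j\expt[Z_j\mid\mathcal G_j]<\infty.
\end{equation}

\subsection{Global results for least squares}
Let $F_i=\frac12r_i^2$ with residuals $r_i(\bx)=\langle\ba_i,\bx\rangle-y_i$, let $f_{\min}=0$, and let $\bx^*$ be a minimizer of $f$. In this subsection $\theta$ is computed with $q=\min_iq_i$, and constants may also depend on $\bx^{(0)}$.

\begin{proposition}\label{prop:ls}
Let $\varphi>2$ and $\beta_1\in[0,1)$. Assume that no $\ba_i$ has a zero entry, that no residual vanishes at $\bx^{(0)}$, and that $I=\{i:\ r_i(\bx^{(0)})\,r_i(\bx^*)<0\}$ is not empty. Then there is $\bar\beta<1$ such that, for all $\beta_2\in(\bar\beta,1)$ and $\gamma,\varepsilon,\eta>0$, we have $\theta>1$ and the following holds with probability at least $1-C\eta^{\theta-1}$:
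\begin{itemize}
\item[$(i)$] every residual keeps its initial sign, and consequently
\[
f(\bx^{(k)})-f^*\ge\tfrac12\sum_{i\in I}q_i\,r_i(\bx^*)^2>0\qquad\text{for all }k;
\]
\item[$(ii)$] the iterates converge to a point at which some residual vanishes.
\end{itemize}
The same is true for any non-increasing learning rates $\eta_k\le\eta$ with $\sum_k\eta_k=\infty$.
\end{proposition}

\begin{proof}
We treat the general schedule. By enlarging $C$, we may assume that $\eta$ is small. Put $p=\varphi-1>1$, and let $\mathcal C$ be the open polyhedron on which all residuals have their initial signs. The identity $f(\bx)-f^*=\frac12\sum_iq_i(r_i(\bx)-r_i(\bx^*))^2$ shows that the inequality in $(i)$ holds throughout $\mathcal C$. Since $f$ satisfies the PL inequality, $\|\nabla f\|\ge g_0$ on $\mathcal C$ for some $g_0>0$.

Let $\mathcal K=\{\bx\in\mathcal C:\ f(\bx)<f(\bx^{(0)})+1\}$, and let $T\le\infty$ be the first $k$ with $\bx^{(k)}\notin\mathcal K$. On $\mathcal K$ the residuals are bounded, so $\|\nabla F_i\|\le G$ for some $G$. Moreover,
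\[
\bJ_i=2^\varphi\gamma^{-1}(1-\beta_2)\,|r_i|^{-2p}\,\ba_i^2+\tfrac12\varepsilon r_i^2\ge c\qquad\text{on }\mathcal K.
\]
Let $R$ be the largest ratio between the moduli of two entries of the same $\ba_i$. Two entries of $\bJ_i$, and hence two entries of $\bw^{(k)}$, differ by a factor of at most $R^2$.

For $0\le k<T$ define $\bs^{(k)}=\eta_k/\sqrt{\bw^{(k+1)}}$ and $s_k=\|\bs^{(k)}\|_\infty$, and set $\bs^{(-1)}=\mathbf0$ and $s_{-1}=0$. Then $\|\bmo^{(k+1)}\|\le G$ and
\begin{equation}\label{eq:steps}
s_k\le C\eta\,|r_{\xi_k}(\bx^{(k)})|^p\le C\eta,\qquad \bs^{(k)}\ge s_k/R,\qquad \bs^{(k)}\le\lambda\,\bs^{(k-1)}\quad(k\ge1).
\end{equation}
The numbers $g_0$, $G$ and $R$ do not depend on the hyperparameters. We can therefore choose $\bar\beta$ so that $\beta_2>\bar\beta$ implies
\begin{equation}\label{eq:betabar}
\lambda-1\le\frac{(1-\beta_1)\,g_0^2}{4nRG^2},\qquad \theta\ge\frac p{p-1}.
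\end{equation}

\emph{Step 1: the sum of the stepsizes is bounded.} As in \citet{chen2019}, we control the effect of adaptivity by the total variation of the stepsizes. For finite $1\le t\le T$, let $\Sigma_t=\sum_{k<t}s_k$. The variation of a non-negative sequence that starts at zero is at most twice the sum of its increases. Hence \eqref{eq:steps} gives
\[
\mathcal V_t:=\sum_{k<t}\|\bs^{(k)}-\bs^{(k-1)}\|_1\le C\eta+2n(\lambda-1)\,\Sigma_t.
\]
Put $\bv^{(k)}=\bs^{(k)}\nabla f(\bx^{(k)})$. The smoothness of $f$ and the summability of $|c_k-1|$ yield
\[
f(\bx^{(t)})\le f(\bx^{(0)})-\sum_{k<t}\langle\bv^{(k)},\bmo^{(k+1)}\rangle+C\eta\,(1+\Sigma_t).
\]
We substitute $\bmo^{(k+1)}=\bg^{(k)}-\frac{\beta_1}{1-\beta_1}(\bmo^{(k+1)}-\bmo^{(k)})$. Since $\|\bv^{(k)}-\bv^{(k-1)}\|\le G\|\bs^{(k)}-\bs^{(k-1)}\|_1+Cs_{k-1}^2$, summation by parts gives
\[
\Big|\sum_{k<t}\langle\bv^{(k)},\bmo^{(k+1)}-\bmo^{(k)}\rangle\Big|\le G^2\,\mathcal V_t+C\eta\,(1+\Sigma_t).
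\]
Replacing $\bs^{(k)}$ by $\bs^{(k-1)}$, we also have
\[
\langle\bv^{(k)},\bg^{(k)}\rangle\ge\frac{g_0^2}{R}\,s_{k-1}-G^2\|\bs^{(k)}-\bs^{(k-1)}\|_1-\Delta_k,
\]
where $\Delta_k=\langle\bs^{(k-1)}\nabla f(\bx^{(k)}),\nabla f(\bx^{(k)})-\bg^{(k)}\rangle$. Altogether $\mathcal V_t$ appears with the coefficient $G^2/(1-\beta_1)$. With $\nu=g_0^2/(8R)$ and $\eta$ small, \eqref{eq:betabar} therefore implies
\[
f(\bx^{(t)})\le f(\bx^{(0)})+C\eta-2\nu\,\Sigma_t+\sum_{k<t}\Delta_k .
\]
The variables $\Delta_k1_{\{k<T\}}$ are martingale differences with the predictable bound $2G^2s_{k-1}$. By Hoeffding's lemma and $s_{k-1}\le C\eta$, the process $\exp\big(\frac c\eta\sum_{k<\min(t,T)}(\Delta_k-\nu s_{k-1})\big)$ is a supermartingale for a small $c>0$. By the maximal inequality, the sum in the exponent never exceeds $\frac12$, except on an event of probability at most $e^{-c/(2\eta)}$. Outside this event,
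\begin{equation}\label{eq:budget}
f(\bx^{(t)})+\nu\,\Sigma_t<f(\bx^{(0)})+1\qquad\text{for all finite }t\le T.
\end{equation}
In particular $\Sigma_t\le S:=(f(\bx^{(0)})+1)/\nu$, and $T$ can be finite only because some residual $r_i$ vanishes or changes sign at time $T$.

\emph{Step 2: a change of sign is unlikely.} Suppose that $r_i$ does so. If sample $i$ is not drawn before $T$, then $T\ge c/\eta$ by \eqref{eq:steps}, and this event has probability at most $(1-q)^{c/\eta}$. Otherwise, let $\tau<T$ be the time of its last draw before $T$, and let $H_\tau\ge T-\tau$ be the waiting time for its next draw. Then
\begin{equation}\label{eq:cross}
|r_i(\bx^{(\tau)})|\le C\sum_{k=\tau}^{T-1}s_k\le C\,s_\tau\,\lambda^{H_\tau}.
\end{equation}
Now fix any $\tau$, and condition on draws $\xi_0,\dots,\xi_\tau$ for which $\tau<T$, $\xi_\tau=i$ and $\Sigma_{\tau+1}\le S$. By \eqref{eq:steps}, $|r_i(\bx^{(\tau)})|\ge c\,(s_\tau/\eta)^{1/p}$. By \eqref{eq:tail} and \eqref{eq:betabar}, the event $|r_i(\bx^{(\tau)})|\le Cs_\tau\lambda^{H_\tau}$ has conditional probability at most
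\[
C\Big(\frac{s_\tau}{|r_i(\bx^{(\tau)})|}\Big)^{\theta}\le C\eta^\theta\Big(\frac{s_\tau}{\eta}\Big)^{\theta(p-1)/p}\le C\eta^{\theta-1}s_\tau .
\]
Along every trajectory, the $s_\tau$ with $\Sigma_{\tau+1}\le S$ add up to at most $S$. A union bound over $\tau$ and $i$ shows that, with probability at least $1-C\eta^{\theta-1}$, both $T=\infty$ and \eqref{eq:budget} hold. This proves $(i)$.

On this event $\sum_ks_k\le S$, so the iterates converge. If the limit were in $\mathcal C$, then $\bw^{(k)}$ would be bounded, and $\sum_ks_k$ would diverge with $\sum_k\eta_k$. The limit thus lies on the boundary of $\mathcal C$, which proves $(ii)$.
\end{proof}

For instance, if $F_i(x)=\frac12(x-y_i)^2$ and a data point separates $x^{(0)}$ from the mean, then AdamL passes no data point at all. The order of the quantifiers is that of the positive results for Adam: the problem is fixed first, and $\beta_2$ is then taken close to one. The conclusion is the opposite one.

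Sampling without replacement does not help. Suppose that $\mathcal C$ is bounded and that every sample occurs in each window of $H$ iterations, as it does under reshuffling with $H=2N$. With $\mathcal K=\mathcal C$, the estimates \eqref{eq:steps} and \eqref{eq:cross} remain valid. A change of sign then requires $|r_i(\bx^{(0)})|\le C\eta H$ or $1\le C\eta\lambda^H$. Hence for small $\eta$ the iterates never leave $\mathcal C$, whatever the value of $\beta_2\in(0,1)$.

\subsection{The exact local threshold}
We now allow general smooth losses and study a point where only the first scaled loss vanishes. In this subsection $q=q_1$.

\begin{assumption}\label{ass:local}
We have $\ell_i(\bar\bx)>0$ for $i\ge2$, and near $\bar\bx$ either
\[
\text{(a)}\quad\ell_1=\tfrac12\rho^2\qquad\text{or}\qquad\text{(b)}\quad\ell_1=\rho,
\]
where $\rho$ is continuously differentiable, $\rho(\bar\bx)=0$, and no entry of $\nabla\rho(\bar\bx)$ is zero. Moreover, the numbers $h_i=\langle\sign\nabla\rho(\bar\bx),\nabla F_i(\bar\bx)\rangle$ satisfy $\sum_{i\ge2}q_ih_i>0$.
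\end{assumption}

Case (a) describes a possibly nonlinear model that fits one data point exactly under the square loss. Since $\rho$ may be replaced by $-\rho$, the last condition then only asks for a non-zero sum. Case (b) describes an arbitrary smooth loss, such as the cross-entropy of a mini-batch, that reaches the level $f_{\min}$. In both cases $h_1\ge0$, so $\sum_iq_ih_i>0$, and $f$ has no stationary point near $\bar\bx$.

\begin{proposition}\label{prop:threshold}
Let Assumption~\ref{ass:local} hold. Let $U$ be a sufficiently small open ball centered at $\bar\bx$, whose radius does not depend on $\eta$, and let $\bx^{(0)}\in U_+:=U\cap\{\rho>0\}$.
\begin{itemize}
\item[$(i)$] Suppose that $\varphi>2$ and $\beta_2>(1-q)^2$. Let $\Pi(\bx^{(0)},\eta)$ be the probability that the iterates remain in $U_+$ and converge to a zero of $\rho$. Then $\lim_{\eta\to0}\Pi(\bx^{(0)},\eta)=1$ for every $\bx^{(0)}\in U_+$ close enough to $\bar\bx$. Moreover, $\liminf_{\bx^{(0)}\to\bar\bx}\Pi(\bx^{(0)},\eta)\ge q$ for every $\eta>0$.
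\item[$(ii)$] Suppose that $\varphi\le2$ or $\beta_2\le(1-q)^2$. Then, for every $\eta>0$, the iterates almost surely leave $U_+$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $p=\varphi-1$ in case (a) and $p=\varphi/2$ in case (b), so that $p>1$ if and only if $\varphi>2$. By \eqref{eq:J}, near $\bar\bx$ and for $\rho>0$,
\[
\bJ_1=\rho^{-2p}\,\bb^2,\qquad c\le\bJ_i\le C\quad(i\ge2),
\]
where $\bb$ is continuous and $\bb(\bar\bx)=\alpha\,|\nabla\rho(\bar\bx)|$ for a constant $\alpha>0$. For small $\delta>0$, let $U_\delta$ be a ball around $\bar\bx$ on which these relations hold, $|\rho|\le\delta^2$, and $\bb$, $\nabla\rho$ and all $\nabla F_i$ are within $\delta$ of their values at $\bar\bx$. Constants do not depend on $\delta$. Write $\rho_k=\rho(\bx^{(k)})$, $e_k=1_{\{\xi_k=1\}}$ and
\[
W_k=\sum_{j=0}^k\beta_2^{k-j}e_j\,\rho_j^{-2p},\qquad M_k=(1-\beta_1)\sum_{j=0}^k\beta_1^{k-j}h_{\xi_j}.
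\]
As long as $\bx^{(0)},\dots,\bx^{(k)}\in U_\delta\cap\{\rho>0\}$, the momentum is bounded and
\begin{equation}\label{eq:moments}
\begin{aligned}
&\bw^{(k+1)}=\bb(\bar\bx)^2\,W_k\,(1+\bigO(\delta))+\bz^{(k)},\qquad 0\le\bz^{(k)}\le C,\\
&\langle\sign\nabla\rho(\bar\bx),\bmo^{(k+1)}\rangle=M_k+\bigO(\delta+\beta^k).
\end{aligned}
\end{equation}
This remains true if $\bmo^{(0)}$ and $\bw^{(0)}\ge0$ are only bounded by a constant.

\medskip
\noindent\fbox{$(i)$} \emph{Step 1: reduction.} Before the first draw of sample $1$, each step has length at most $C\eta$ and both moments stay bounded. We restart the count of iterations at that draw. Thus $\xi_0=1$, the initial moments are bounded, and still $|c_k-1|\le C\beta^k$. Define
\[
u_k=\frac{\alpha\,\rho_k^{1-p}}{(p-1)\,\eta}.
\]
This is a discrete Lamperti transform, chosen so that the size of the increments does not depend on the position. We show that the iterates stay in $U_+$ and converge to a zero of $\rho$ whenever $\bx^{(0)}\in U'$, $\rho_0>0$ and $u_0\ge u_*$. Here the open ball $U'$ around $\bar\bx$ does not depend on $\eta$, and $u_*$ is an almost surely finite function of the draws alone.

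This implies both claims. If $\eta\to0$ with the draws fixed, the displacement before the restart tends to zero and $u_0\to\infty$. If $\eta$ is fixed, then with probability $q$ no restart is needed, and $u_0\to\infty$ as $\bx^{(0)}\to\bar\bx$.

\emph{Step 2: ergodic averages.} Let
\[
D_k=\Big(\sum_{j=0}^k\beta_2^{k-j}e_j\Big)^{-1/2},\qquad Y_k=M_kD_k,\qquad Q_k=(\delta+\beta^k)D_k+(D_k-1/\delta)_+ .
\]
Note that $|Y_k|\le CD_k$ and $Q_k\le3D_k$. Add independent draws at negative times, and let $\bar D_k$ and $\bar M_k$ be defined by sums over all $j\le k$. Then $D_k/\bar D_k\to1$ and $M_k-\bar M_k\to0$ almost surely. Without the conditioning on $\xi_0=1$, which has positive probability, $(\bar D_k,\bar M_k)$ is stationary and ergodic. Under this unconditioned law,
\[
\expt[\bar D_0]\le\sum_{a\ge0}q\,(1-q)^a\lambda^a<\infty,
\]
because $\theta>1$. By Birkhoff's theorem, the averages of $D_k$, $Y_k$ and $Q_k$ converge almost surely to
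\[
\expt[\bar D_0],\qquad \nu:=\expt[\bar M_0\bar D_0],\qquad \bar Q(\delta):=\delta\,\expt[\bar D_0]+\expt[(\bar D_0-1/\delta)_+].
\]
In particular $D_k=o(k)$. Also $\bar Q(\delta)\to0$ as $\delta\to0$. To see that $\nu>0$, condition on all the indicators $e_j$, which determine $\bar D_0$. The conditional mean of $h_{\xi_j}$ is $h_1\ge0$ if $e_j=1$, and it is positive if $e_j=0$.

\emph{Step 3: induction.} We prove by induction on $k$ that $\bx^{(0)},\dots,\bx^{(k)}\in U_\delta\cap\{\rho>0\}$ and
\begin{equation}\label{eq:induction}
\|\bx^{(j+1)}-\bx^{(j)}\|\le C_1\frac{\rho_jD_j}{u_j},\qquad |u_{j+1}-u_j-Y_j|\le C_1Q_j\qquad(j<k).
\end{equation}
The constant $C_1$ comes from \eqref{eq:winv} and \eqref{eq:ratio} below, whose implied constants depend on neither $C_1$ nor $\delta$. We then take $\delta$ small in terms of $C_1$, in particular so that $C_1\bar Q(\delta)<\nu/2$, and we take $U_\delta\subset U$. By Step 2, there is an almost surely finite $u_*$ such that $u_0\ge u_*$ implies, for all $k$,
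\begin{equation}\label{eq:ustar}
\sum_{j<k}(Y_j-C_1Q_j)\ge\frac{\nu k-u_0}2,\qquad \sum_{j\le k}D_j\le C(u_0+\nu k),\qquad D_k\le\delta^2(u_0+\nu k).
\end{equation}

Assume the claim for $k$. For $j\le k$, \eqref{eq:induction} and \eqref{eq:ustar} give
\begin{equation}\label{eq:ugrowth}
u_j\ge\tfrac12(u_0+\nu j),\qquad D_j\le2\delta^2u_k.
\end{equation}
Let $t\le k$ be the last time with $e_t=1$. For $t\le l\le k$ we have $D_l=\lambda^{l-k}D_k$, so these terms add up to at most $CD_k$. Hence, for $j\le t$ and $\delta$ small,
\[
|u_k-u_j|\le(C+3C_1)\sum_{l=j}^{k-1}D_l\le\delta\,(t-j+1)\,u_k .
\]
With $\kappa=2p/(p-1)$, it follows that $(\rho_k/\rho_j)^{2p}=(u_j/u_k)^\kappa=1+\bigO(\delta(t-j+1)^\kappa)$. Since
\[
\sum_{j\le t}\beta_2^{k-j}(t-j+1)^\kappa\le C\beta_2^{k-t}\le CD_k^{-2},
\]
we obtain $W_k=\rho_k^{-2p}D_k^{-2}(1+\bigO(\delta))$. Together with \eqref{eq:moments}, this gives
\begin{equation}\label{eq:winv}
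\frac1{\sqrt{\bw^{(k+1)}}}\le C\rho_k^pD_k,\qquad
\frac1{\sqrt{\bw^{(k+1)}}}=\frac{\rho_k^p}{\bb(\bar\bx)}\,\big(D_k+\bigO(Q_k)\big).
\end{equation}
Indeed, the inequality only uses $\bz^{(k)}\ge0$. If $D_k\le2/\delta$, then $\rho_k^pD_k\le2\delta$, so $\bz^{(k)}$ causes a relative error $\bigO(\delta^2)$ and the equality follows. If $D_k>2/\delta$, then $D_k\le2Q_k$ and the equality follows from the inequality.

Since $\eta\rho_k^p=\alpha\rho_k/((p-1)u_k)$, the first bound in \eqref{eq:induction} holds for $j=k$. Using $\rho_j=\rho_0(u_0/u_j)^{1/(p-1)}$ and \eqref{eq:ugrowth}, we find
\begin{equation}\label{eq:length}
\sum_{j\le k}\|\bx^{(j+1)}-\bx^{(j)}\|\le CC_1\,\rho_0\,u_0^{1/(p-1)}\sum_{j\ge0}\frac{D_j}{(u_0+\nu j)^{p/(p-1)}}\le CC_1\,\rho_0.
\end{equation}
For the last inequality, split the sum into dyadic ranges of $(u_0+\nu j)/u_0$ and apply the second bound in \eqref{eq:ustar}. Hence $\bx^{(k+1)}\in U_\delta$, provided that $U'$ was chosen small enough in terms of $U_\delta$ and $C_1$. The mean value theorem, \eqref{eq:moments} and \eqref{eq:winv} now yield
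\begin{equation}\label{eq:ratio}
\frac{\rho_{k+1}}{\rho_k}=1-\frac{Y_k+\bigO(Q_k)}{(p-1)\,u_k}.
\end{equation}
The last fraction is $\bigO(D_k/u_k)=\bigO(\delta^2)$, so $\rho_{k+1}>0$. Raising \eqref{eq:ratio} to the power $1-p$ gives $u_{k+1}=u_k+Y_k+\bigO(Q_k+D_k^2/u_k)$, and $D_k^2/u_k\le\delta D_k\le Q_k$. This completes the induction. The iterates converge by \eqref{eq:length}, and $\rho_k\to0$ by \eqref{eq:ugrowth}.

\medskip
\noindent\fbox{$(ii)$} Choose $i_*\ge2$ with $h:=h_{i_*}>0$. Fix $\delta$ small in terms of $h$, and let $U\subset U_\delta$. In this part $c$ and $C$ may depend on $\eta$, but the constants in $\bigO(\delta)$ do not. Let $\mathcal E$ be the event that all iterates lie in $U_+$. We derive a contradiction almost surely on $\mathcal E$.

\emph{Step 1: $W_k\to\infty$.} One entry of $\nabla F_{i_*}$ is bounded away from zero on $U$. Suppose that $W_k\le W$ and that only $i_*$ is drawn from then on. While the iterates stay in $U_+$, the second moment is at most $C(W+1)$. After a bounded number of steps, the corresponding coordinate moves monotonically by at least $c/\sqrt{W+1}$ per step. So a run of bounded length leaves $U_+$. Whenever $W_k\le W$, the conditional probability of $\mathcal E$ is therefore at most a constant smaller than one. By L\'evy's zero--one law, $W_k\to\infty$ on $\mathcal E$.

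By \eqref{eq:moments}, the mean value theorem and the choice of $\delta$, it follows that on $\mathcal E$, for all large $k$,
\begin{equation}\label{eq:increment}
\rho_k-\rho_{k+1}=\frac\eta\alpha\,W_k^{-1/2}\,(M_k+d_k),\qquad |d_k|\le h/4.
\end{equation}

\emph{Step 2: long waits lead to a crossing.} Let $t_1<t_2<\cdots$ be the times at which sample $1$ is drawn, and let $\mathcal G_j$ be generated by the draws up to time $t_j$. Put
\[
\omega_j=\frac{W_{t_j}^{-1/2}}{\rho_{t_j}},\qquad \underline\rho_j=\min_{l\le j}\rho_{t_l},\qquad \Lambda_j=\log(1/\underline\rho_j)\ge1.
\]
If the iterates have left $U_+$ by time $t_j$, set $\omega_j=\Lambda_j=1$ instead.

Let $a\ge0$ be the least integer with $\lambda^a\omega_j\ge1$. Let $\mathcal B_j$ be the event that the $a$ draws after $t_j$ differ from $1$ and the following $K$ draws equal $i_*$. Then $\mathcal B_j\in\mathcal G_{j+1}$. On $\mathcal B_j$, the factor $W_k^{-1/2}$ grows by $\lambda$ at each of these steps, and $M_k\ge3h/4$ after a bounded number of the draws of $i_*$. Summing \eqref{eq:increment} gives
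\[
\rho_{t_j}-\rho_{t_j+a+K+1}\ge\frac\eta\alpha\,W_{t_j}^{-1/2}\,\lambda^a\Big(\frac h2\lambda^K-C\Big)\ge\rho_{t_j},
\]
if $K$ is a large enough constant. Hence only finitely many $\mathcal B_j$ occur on $\mathcal E$. On the other hand, $\prob(\mathcal B_j\mid\mathcal G_j)=\lambda^{-\theta a}q_{i_*}^K\ge c\min\{1,\omega_j\}^\theta$. By \eqref{eq:bc},
\begin{equation}\label{eq:summable}
\sum_j\omega_j^\theta<\infty\qquad\text{on }\mathcal E.
\end{equation}

\emph{Step 3: contradiction.} Since $W_k\to\infty$, we must have $p>0$ and $\underline\rho_j\to0$. Moreover, $W_{t_j}\le C\underline\rho_j^{-2p}$. There are infinitely many $j$ with $\rho_{t_j}=\underline\rho_j$, and for those $\omega_j\ge c\,\underline\rho_j^{\,p-1}$. If $p\le1$, this contradicts \eqref{eq:summable}.

It remains to treat $\theta\le1$. By \eqref{eq:increment}, for large $j$,
\[
\rho_{t_{j+1}}\ge(1-X_j)\,\rho_{t_j},\qquad X_j=\min\{1,\,C\omega_j\lambda^{t_{j+1}-t_j}\}.
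\]
By \eqref{eq:tail}, $\prob(X_j>y\mid\mathcal G_j)\le\min\{1,C(\omega_j/y)^\theta\}$. Integrating over $y\in(0,1)$, and using $\theta\le1$ and $\omega_j\ge c\,\underline\rho_j^{\,p}$, we get
\[
\prob(X_j>\tfrac12\mid\mathcal G_j)\le C\omega_j^\theta,\qquad
\expt[X_j\mid\mathcal G_j]\le C\omega_j^\theta\log(e+1/\omega_j)\le C\omega_j^\theta\Lambda_j .
\]
By \eqref{eq:bc} and \eqref{eq:summable}, on $\mathcal E$ we have $X_j\le\frac12$ for large $j$, and $\sum_jX_j/\Lambda_j<\infty$. For large $j$ it follows that $\Lambda_{j+1}\le\Lambda_j+2X_j=\Lambda_j(1+2X_j/\Lambda_j)$. Thus $\Lambda_j$ is bounded, which contradicts $\underline\rho_j\to0$.
\end{proof}

The threshold involves none of $n$, $\beta_1$, $\gamma$, $\varepsilon$ and $\eta$. Tuning these hyperparameters changes the probability of stalling, but it does not remove the barrier.

\section{Examples and lower bounds}\label{sec:examples}
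The objective functions in this section are convex quadratics, so they satisfy the PL inequality. Their stochastic gradients are unbiased, Lipschitz continuous, and bounded on compact sets.

\subsection{Interpolating problems}
The choice $f_{\min}=0$ is meant for models that can fit all the data. Proposition~\ref{prop:ls} does not cover them, because $I$ is then empty, but Proposition~\ref{prop:threshold} does.

\begin{corollary}\label{cor:interpolation}
Consider a least squares problem with linearly independent $\ba_1,\dots,\ba_N$ and $f_{\min}=f^*=0$. Assume that $\ba_1$ has no zero entry and that $\langle\sign\ba_1,\ba_i\rangle\ne0$ for some $i\ge2$. If $\varphi>2$ and $\beta_2>(1-q_1)^2$, then Proposition~\ref{prop:threshold}$(i)$ applies at almost every point $\bar\bx$ of the hyperplane $\{r_1=0\}$, and in particular at points with arbitrarily large loss.
\end{corollary}

\begin{proof}
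On the hyperplane, $(r_2,\dots,r_N)$ takes every value in $\mathbb R^{N-1}$. Outside finitely many proper affine subspaces, these residuals and the sum $\sum_{i\ge2}q_ir_i\langle\sign\ba_1,\ba_i\rangle$ are all non-zero. Assumption~\ref{ass:local}(a) then holds with $\rho=r_1$ or $\rho=-r_1$.
\end{proof}

A small example is $F_1=\frac12(x_1+x_2)^2$ and $F_2=\frac12(x_1+2x_2)^2$ with equal probabilities. The objective is strongly convex and the noise vanishes at its minimizer. Yet AdamL with $\varphi=4$ can stall arbitrarily far from the minimizer for every $\beta_2>\frac14$.

\subsection{The error floor under additive noise}
We next express the error in terms of $\sigma$, with a fresh mini-batch at each step.

\begin{proposition}\label{prop:floor}
Let $\varphi>2$, $\beta_2\in(0,1)$ and $\mu,\sigma>0$, let $B\ge1$ be an integer, and let
\[
0<\Gamma<\Gamma_B:=B\,\big((1-\sqrt{\beta_2})^{-1/B}-1\big).
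\]
There is a one-dimensional problem whose mini-batches consist of $B$ independent data points, whose losses are quadratics with curvature $\mu$, and whose mini-batch gradient has variance $\sigma^2$, with the following property. For all $\beta_1,\gamma,\varepsilon$ and every $f_{\min}\ge0$, including $f_{\min}=f^*$, there is an open interval of starting points from which
\[
\lim_{\eta\to0}\ \prob\Big(f(x^{(k)})-f^*\ge\Gamma\,\frac{\sigma^2}{2\mu}\ \text{ for all }k\Big)=1.
\]
\end{proposition}

\begin{proof}
Let a data point $\zeta$ equal $0$ with probability $\pi_0=(1+\Gamma/B)^{-1}$ and equal $d>0$ otherwise. Its loss is $\frac\mu2(x-\zeta)^2$, and the loss of a mini-batch is the average. We choose $d$ so that $\mu^2\pi_0(1-\pi_0)d^2/B=\sigma^2$.

Let sample $1$ be the mini-batch of zeros. Its probability is $\pi_0^B>1-\sqrt{\beta_2}$. At $\bar x=-\sqrt{2f_{\min}/\mu}$ its scaled loss vanishes, while every other mini-batch has a larger loss and a negative derivative. Thus Assumption~\ref{ass:local} holds, in case (a) with $\rho=-\sqrt\mu\,x$ if $f_{\min}=0$, and in case (b) otherwise. On $U_+$ we have $x<0$, and hence
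\[
f(x)-f^*\ge\frac\mu2(1-\pi_0)^2d^2=B\,\frac{1-\pi_0}{\pi_0}\,\frac{\sigma^2}{2\mu}=\Gamma\,\frac{\sigma^2}{2\mu}.
\]
The claim follows from Proposition~\ref{prop:threshold}$(i)$.
\end{proof}

We have $\Gamma_1=\sqrt{\beta_2}/(1-\sqrt{\beta_2})$, which exceeds $1998$ for $\beta_2=0.999$. For every batch size, $\Gamma_B\ge\log\frac1{1-\sqrt{\beta_2}}$, so the worst-case floor diverges as $\beta_2\to1$. On the same problem, stochastic gradient descent has limiting expected error $\bigO(\eta\sigma^2)$.

\subsection{Infinitely many samples}\label{sec:infinite}
The assumptions of \citet{xia2023} allow distributions with infinite support. In that generality, a single problem with arbitrarily little noise stalls AdamL at small learning rates, for every $\beta_2$ and every batch size. The distribution used for this is deliberately extreme.

\begin{proposition}\label{prop:infinite}
For $\delta\in(0,1)$, let $\zeta\in(0,1]$ satisfy $\prob(\zeta<e^{-t})=\delta/\log(e+t)$ for $t\ge0$, and let its loss be $\frac12\zeta x^2$. Run AdamL from $x^{(0)}=1$, with $f_{\min}=f^*=0$ and mini-batches of $B$ independent data points. For every $\varphi>2$ and all $B,\beta_1,\beta_2,\gamma,\varepsilon$, we have $\sup_k|x^{(k)}-1|\to0$ almost surely as $\eta\to0$.
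\end{proposition}

\begin{proof}
Let $\bar\zeta_j$ be the mean of the $j$th mini-batch. While the iterates lie in $[\frac12,\frac32]$, the momentum is bounded and $w^{(k+1)}\ge c\,\beta_2^k\max_{j\le k}\bar\zeta_j^{\,2-\varphi}$. Hence
\[
|x^{(k+1)}-x^{(k)}|\le C\eta\,Z_k,\qquad Z_k=\lambda^k\min_{j\le k}\bar\zeta_j^{\,(\varphi-2)/2}.
\]
The probability that $\min_{j\le k}\bar\zeta_j\ge e^{-k^2}$ is at most $\exp\big(-k\,\delta^B/\log^B(e+k^2)\big)$, which is summable in $k$. By the Borel--Cantelli lemma, $Z=\sum_kZ_k$ is almost surely finite, and it does not depend on $\eta$. Once $C\eta Z\le\frac12$, induction gives $|x^{(k)}-1|\le C\eta Z$ for all $k$.
\end{proof}

For $\delta\le\frac12$, the losses in this example are $1$-smooth and $f$ satisfies the PL inequality with $\mu=\frac12$. On $[-2,2]$ the gradients are bounded by $2$, and their variance is at most $\sigma^2=4\delta$. Nevertheless, $\inf_k\expt[f(x^{(k)})-f^*]\ge\frac15$ for all small $\eta$. Since $\delta$ is arbitrary, \eqref{eq:source} cannot hold for sampled losses and $\varphi>2$ with a fixed $\varrho<1$ and coefficients $K_1,K_2$ that depend only on these constants and the hyperparameters and stay bounded as $\eta\to0$.

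\section{Conclusion}\label{sec:conclusion}
With sampled losses and $\varphi>2$, one nearly fitted sample can dominate the second moment estimate of AdamL and end the progress on all the others. For large $\beta_2$ and small learning rates, this happens with high probability on generic least squares problems whenever a residual has to change sign. At a non-degenerate zero, the iterates can be held on one side exactly when $\beta_2>(1-q)^2$. Keeping the sampled loss away from zero rules out non-stationary limits, by the observation in Section~\ref{sec:alg}.

Two questions remain open. Below the threshold we have shown that the iterates leave $U_+$, but we have not excluded that they return and converge with infinitely many changes of sign. Also, when large mini-batches are drawn afresh from distinct data points, each mini-batch has a tiny probability and lies below the threshold. Our results for finite sums then predict no permanent stalling, and the size of the temporary slowdown in that regime is unknown.

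\end{document}
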